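# A short convergence proof for the CREDO-NL estimator under a corrected gain condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits CREDO-NL, the communication efficient distributed non-linear least squares estimator of Sahu, Jakovetic, Bajovic and Kar. Their main theorems assert strong consistency and an $O(1/t)$ mean square error at sub-linear communication cost. We show by example that both theorems are false as printed. We then derive both conclusions from a single one-step inequality, for Lipschitz differentiable sensing functions on a compact convex set, under a gain condition that couples the consensus and innovation weights. The condition holds, for all consensus weights, whenever the key inequality of the original proof is valid. Under the original model assumptions and continuous gradients, it holds when the consensus weight is large enough or decays slightly more slowly. In that case the $O(1/t)$ rate also needs a sufficiently large innovation gain, and our threshold for this gain cannot be lowered in general.

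**Keywords:** Distributed estimation, Stochastic approximation, Consensus+innovations, Non-linear least squares

## 1 Introduction

We study a network of $N$ agents that estimate a static parameter $\theta$ from streams of noisy non-linear measurements, with no fusion center. At each time, an agent corrects its estimate using its newest measurement and the estimates it receives from its neighbors.

Transmissions are often the main energy expense in such networks. The estimator CREDO-NL of Sahu, Jakovetic, Bajovic and Kar [1] therefore lets each agent transmit with a probability that decays in time. The expected number $C_t$ of transmissions per agent grows only as $t^{(1+\epsilon)/2}$, where $0<\epsilon<1$. Theorems 4.1 and 4.2 of [1] assert that the estimates still converge to $\theta$ almost surely (a.s.), with mean square error (MSE) $O(1/t)=O(C_t^{-2/(1+\epsilon)})$.

Our aim is a simpler proof of these conclusions. The printed statements cannot be proved at full strength, because they are false, so we also have to correct their hypotheses. The contributions are as follows.

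We prove both conclusions from one short lemma, for Lipschitz differentiable sensing functions on a compact convex parameter set, under the gain condition of Assumption 5 below. The proof in [1] rests on an inequality, labeled (q2) there, which does not follow from the assumptions of that paper. Whenever (q2) does hold, we recover both theorems of [1] in full, for arbitrary consensus weights and with half the required innovation gain.

We then dispense with (q2). With the model assumptions of [1] and continuous gradients, consistency holds if the consensus weight is large enough. The MSE rates hold if, in addition, $\alpha_0c_1>N/2$, where $\alpha_0$ is the innovation gain and $c_1$ is the monotonicity constant of the model. If the link weights decay slightly more slowly, which costs no extra communication, no lower bound on the consensus weight is needed.

Finally, two examples show that neither restriction on the gains can be dropped for the original weights.

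We next place these results in the literature. Consensus+innovations estimators for non-linear models were developed in [3–5], with communication that does not thin out over time. Vanishing communication rates are studied in [6]. The randomized protocol used here comes from the linear estimator CREDO [2], and it was applied to stochastic optimization in [7]. The gain condition of [2, Assumption M4] involves the smallest eigenvalue of the sum of a Laplacian and an information matrix. Our Assumption 5 is a non-linear counterpart of it. We know of no proof or correction of the theorems of [1] besides the argument given there.

The tools we use are classical. The Lyapunov function is the one in [1]. The one-step expansion and the induction for the rate follow the standard analysis of projected stochastic approximation [11], whose scalar recursion goes back to Chung [10]. The almost sure argument is a special case of that of Robbins and Siegmund [9]. Comparing the square of a random Laplacian with the Laplacian itself is familiar from gossip algorithms [12]. Lemma 2 adapts the known principle that a consensus term turns aggregate monotonicity into monotonicity of the whole network; see [4] and, for convex costs with Lipschitz gradients, [8, Proposition 3.6].

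Section 2 gives the model, and Section 3 recalls the estimator. Section 4 states the main results, and Section 5 presents the counterexamples. Section 6 compares our proof with the original one, and Section 7 concludes. All proofs are in the appendices.

## 2 Model and preliminaries

### 2.1 Sensing and network models

At time $t=0,1,\dots$, agent $n\in\{1,\dots,N\}$ observes

$$y_n(t)=f_n(\theta)+\gamma_n(t)\in\mathbb R^{M_n},\qquad \theta\in\Theta\subset\mathbb R^M. \tag{1}$$

The noises are independent across agents and i.i.d. in time, with zero mean and finite nonsingular covariances $R_n$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and we set $\kappa=\max_n\|R_n^{-1}\|$.

**Assumption 1** The set $\Theta$ is compact and convex, and $\theta$ lies in its interior.

**Assumption 2** Each $f_n$ is differentiable on $\Theta$, with gradient $\nabla f_n\in\mathbb R^{M\times M_n}$. For some constant $k$, each $f_n$ is $k$-Lipschitz on $\Theta$ and $\|\nabla f_n\|\le k$ there.¹

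The agents form a simple undirected graph with $N\ge2$ nodes and edge set $E$. Its Laplacian $L$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$.

**Assumption 3** The graph is connected, i.e., $\lambda_2>0$.

For $a\in\Theta$, define

$$\varphi_n(a)=(a-\theta)^\top\nabla f_n(a)R_n^{-1}\big(f_n(a)-f_n(\theta)\big). \tag{2}$$

**Assumption 4** There is a constant $c_1>0$ such that

$$\sum_{n=1}^N\varphi_n(a)\ge c_1\|a-\theta\|^2\qquad\text{for all }a\in\Theta. \tag{3}$$

These four assumptions follow from Assumptions 2, 6, 5 and 7 of [1], respectively. Differentiability is implicit in [1], since the estimator evaluates $\nabla f_n$ on $\Theta$.

### 2.2 Preliminaries: innovation and consensus potentials

For $x=(x_1,\dots,x_N)\in\Theta^N$, let $z$ be the stacked error vector, with blocks $z_n=x_n-\theta$. Define

$$\Phi(x)=\sum_{n=1}^N\varphi_n(x_n),\qquad D(x)=z^\top(L\otimes I_M)z=\sum_{\{n,l\}\in E}\|x_n-x_l\|^2. \tag{4}$$

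Assumption 4 bounds $\Phi$ from below only where all agents agree.

We use two textbook facts. The Euclidean projection $P_\Theta$ onto $\Theta$ satisfies $\|P_\Theta[w]-a\|\le\|w-a\|$ for every $w$ and every $a\in\Theta$. A non-negative supermartingale converges a.s. to a finite limit.

## 3 The CREDO-NL estimator

At time $t$, agent $n$ sets $\psi_{n,t}=\rho_t$ with probability $\zeta_t$, in which case it communicates. Otherwise it sets $\psi_{n,t}=0$ and stays silent. These choices are independent across agents and times, and independent of the noises. The weights are

$$\alpha_t=\frac{\alpha_0}{t+1},\qquad \rho_t=\frac{\rho_0}{(t+1)^{\tau/2}},\qquad \zeta_t=\frac{\zeta_0}{(t+1)^{(1-\epsilon)/2}}, \tag{5}$$

where $\alpha_0,\rho_0>0$, $0<\zeta_0\le1$ and $0<\tau\le\epsilon<1$.² Up to notation, this is the family of weights in [2]. The *original weights* of [1] are those with $\tau=\epsilon$.

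Let $L(t)$ be the Laplacian that gives each link $\{n,l\}\in E$ the weight $\psi_{n,t}\psi_{l,t}$. Then $\mathbb E[L(t)]=\beta_tL$, where $\beta_t=(\rho_t\zeta_t)^2$. Put

$$b_*=\lim_{t\to\infty}(t+1)\beta_t=\begin{cases}\beta_0,&\tau=\epsilon,\\ \infty,&\tau<\epsilon.\end{cases} \tag{6}$$

Starting from an arbitrary $x_n(0)\in\Theta$, agent $n$ performs the update³

$$x_n(t+1)=P_\Theta\Big[x_n(t)-\sum_{l:\{n,l\}\in E}\psi_{n,t}\psi_{l,t}\big(x_n(t)-x_l(t)\big)-\alpha_tv_n(t)\Big], \tag{7}$$

where $v_n(t)=\nabla f_n(x_n(t))R_n^{-1}\big(f_n(x_n(t))-y_n(t)\big)$ is its innovation. The communication cost per agent is

$$C_t=\sum_{s=0}^{t-1}\zeta_s\le2\zeta_0\,t^{(1+\epsilon)/2}. \tag{8}$$

The only condition on the gains in [1] is $\alpha_0c_1>1$ (Assumption 8 there). We replace it by the following one.

**Assumption 5** There are constants $\mu>0$ and $0\le b<b_*$ such that

$$\alpha_0\Phi(x)+bD(x)\ge\mu\|z\|^2\qquad\text{for all }x\in\Theta^N. \tag{9}$$

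This is a deterministic inequality about the model. Theorem 4.3 gives conditions under which it holds.

## 4 Main results

The first two results give consistency and the MSE rates.

**Theorem 4.1** *Let Assumptions 1, 2 and 5 hold. Then the estimates (7) satisfy, for every $n$,*

$$\mathbb P\Big(\lim_{t\to\infty}x_n(t)=\theta\Big)=1. \tag{10}$$

**Theorem 4.2** *Let Assumptions 1, 2 and 5 hold with $\mu>1/2$. Then, for every $n$,*

$$\mathbb E\|x_n(t)-\theta\|^2=O(1/t)\qquad\text{and}\qquad \mathbb E\|x_n(t)-\theta\|^2=O\big(C_t^{-2/(1+\epsilon)}\big). \tag{11}$$

The third result states these conclusions directly in terms of the model and the weights.

**Theorem 4.3** *Let Assumptions 1–4 hold.*

*(a) Suppose that*

$$\Phi(x)\ge c_1\|z\|^2\qquad\text{for all }x\in\Theta^N. \tag{12}$$

*Then (10) holds for all weights (5), and (11) holds whenever $\alpha_0c_1>1/2$.*

*In the remaining parts, suppose instead that each $\nabla f_n$ is continuous on $\Theta$.*

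*(b) Let $\tau=\epsilon$. For every $\alpha_0$ there is a finite $\beta^*$ such that (10) holds whenever $\beta_0>\beta^*$. If $\alpha_0c_1>N/2$, then $\beta^*$ can be chosen so that (11) holds as well.*

*(c) Let $\tau<\epsilon$. Then (10) holds for all $\alpha_0,\rho_0,\zeta_0$, and (11) holds whenever $\alpha_0c_1>N/2$.*

*(d) If every $\varphi_n$ is non-negative on $\Theta$, as it is for linear sensing, then (10) holds for all weights (5).*

**Remark 1** Inequality (12) is (q2) in [1, Eq. (41)], where it is attributed to aggregate monotonicity. Part (a) thus covers every model to which the argument of [1] applies.

However, (12) is much stronger than (3). Taking $x_l=\theta$ for all $l\ne n$ gives $\varphi_n(a)\ge c_1\|a-\theta\|^2$, so each agent could identify $\theta$ alone. This is impossible if $M_n<M$. In that case some unit vector $w$ has $\nabla f_n(\theta)^\top w=0$, and then $\varphi_n(\theta+sw)=o(s^2)$ as $s\to0$. Parts (b)–(d) allow such agents.

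**Remark 2** The threshold in (b) is $\beta^*=\alpha_0B$, where $B$ is given explicitly in the proof of Lemma 2. Raising $\rho_0$ to meet it does not change $C_t$, and neither does lowering $\tau$ as in (c).

## 5 Counterexamples

In both examples, $M=M_n=1$, $\theta=0$, and the noises equal $\pm1$ with equal probabilities, so that $R_n=1$. Both models satisfy all of Assumptions 1–7 of [1].

In the first example, a weak consensus term fails to pull an agent out of a spurious local minimum.

**Proposition 5.1** *Fix $\alpha_0$, $\zeta_0$ and $\tau=\epsilon$, and put $\delta=\min\{1/2,\,1/(8\alpha_0)\}$. Take two linked agents with*

$$\Theta=[-3,3],\qquad f_1(a)=a,\qquad f_2(a)=\delta\sin a,\qquad x_1(0)=x_2(0)=3.$$

*Then aggregate monotonicity holds with $c_1=3/4$. Yet, for all sufficiently small $\rho_0$, we have $\mathbb P(x_2(t)>2)\ge1/2$ for every $t$.*

Theorems 4.1 and 4.2 of [1] allow any $\rho_0>0$. Taking $\alpha_0>4/3$ therefore refutes both of them.⁴ Since $\alpha_0$ may be arbitrarily large, no lower bound on $\alpha_0c_1$ alone can repair them.

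In the second example, the innovation gain is too small, and no choice of consensus weight compensates for it.

**Proposition 5.2** *On any connected graph, take $\Theta=[-1,1]$ and $f_n(a)=a$ for all $n$, so that $c_1=N$. If $\alpha_0\le1/2$, then for all other parameters in (5) and all initial estimates,*

$$t\max_n\mathbb E|x_n(t)-\theta|^2\to\infty.$$

For $\alpha_0=1/2$ we have $\alpha_0c_1=N/2$, and Assumption 5 holds with $b=0$ and $\mu=1/2$. Hence the strict inequalities $\mu>1/2$ and $\alpha_0c_1>N/2$ cannot be relaxed in general. For $N\ge3$, this example also satisfies the condition $\alpha_0c_1>1$ of [1].

## 6 Discussion

The proof in [1] splits $L(t)$ into its mean and a fluctuation, and it estimates the variance of the fluctuation entry by entry. It then expands the squared error into eight terms, which it controls by seven auxiliary inequalities. It builds one supermartingale for boundedness and another for convergence, and it quotes a recursion lemma for the rate.

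Three observations shorten this. First, $L(t)$ is positive semidefinite with small norm, so its square is absorbed, on every sample path, by the decrease that $L(t)$ itself produces. No variance estimate is needed. Second, the inequality $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$ removes all products of consensus and innovation terms. Third, the iterates lie in a compact set, so boundedness is automatic.

What remains is Lemma 1, one supermartingale and one induction. Together they replace the whole argument of [1]. Lemma 2 is needed only to go beyond (12), and it has no counterpart in [1].

Continuity of the gradients on all of $\Theta$, used in Lemma 2, is not among the hypotheses of the theorems of [1]. We do not claim Theorem 4.3(b)–(d) without it. We also do not claim that $\beta^*$ is the smallest possible threshold.

## 7 Conclusions

Under Assumptions 1, 2 and 5, one inequality gives the strong consistency of CREDO-NL and, when $\mu>1/2$, its $O(1/t)$ and $O(C_t^{-2/(1+\epsilon)})$ MSE rates. The counterexamples show that the gain condition of [1] has to be corrected. It would be of interest to find the smallest consensus weight that suffices for a given non-linear model.

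## Endnotes

¹ The gradient bound follows from the Lipschitz bound after enlarging $k$. Suppose $\Theta$ contains the closed ball of radius $s$ about $\theta$. For $a\in\Theta$ and a unit vector $w$, differentiation along segments gives $\|\nabla f_n(a)^\top(\theta\pm sw-a)\|\le k\operatorname{diam}\Theta$. Subtracting, we get $\|\nabla f_n(a)\|\le k\operatorname{diam}(\Theta)/s$.

² To allow $\zeta_0>1$, truncate the probabilities at one and read $\beta_0$ as $(\rho_0\zeta_0)^2$. Only finitely many steps change, and Appendix A is unaffected.

³ This is the recursion [1, Eqs. (27)–(28)], which is the one analyzed there and which agrees with [2]. The agent-wise form [1, Eq. (26)] carries an extra factor $\beta_t$ in the consensus term. Both counterexamples remain valid with that factor, since it only reduces the link weights at the times used in their proofs.

⁴ The example extends to $M_n=1$ and any $M$. Take $\Theta=[-3,3]^M$, and let $f_1,f_2$ act on the first coordinate. For each further coordinate, add an agent that measures it and is linked only to agent 1. Then $c_1=3/4$ is still valid. The projection acts coordinatewise, so the proof applies unchanged to the first coordinate of $x_2(t)$.

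## Appendix A: Proof of main results

Let $V(t)=\|z(t)\|^2$. Let $\mathcal F_t$ be generated by the noises and the variables $\psi_{n,s}$ at times $s<t$.

**Lemma 1** *Under Assumptions 1, 2 and 5, there are a constant $K$ and an integer $t_0\ge2\mu$ such that, for $t\ge t_0$,*

$$\mathbb E[V(t+1)\mid\mathcal F_t]\le\Big(1-\frac{2\mu}{t+1}\Big)V(t)+\frac K{(t+1)^2}. \tag{13}$$

*Proof* Write $x=x(t)$ and $z=z(t)$, and let $v$ stack the innovations $v_n(t)$. The stacked consensus term in (7) is $u=(L(t)\otimes I_M)z$. Projection does not increase the distance to $\theta$, so

$$V(t+1)\le\|z-u-\alpha_tv\|^2\le V(t)-2z^\top u-2\alpha_tz^\top v+2\|u\|^2+2\alpha_t^2\|v\|^2.$$

All link weights lie in $[0,\rho_t^2]$, so the eigenvalues of the symmetric matrix $L(t)$ lie in $[0,\lambda_N\rho_t^2]$. Hence

$$\|u\|^2\le\lambda_N\rho_t^2\,z^\top u.$$

By independence, $\mathbb E[z^\top u\mid\mathcal F_t]=\beta_tD(x)$ and $\mathbb E[z^\top v\mid\mathcal F_t]=\Phi(x)$. Also, $\|v_n(t)\|\le k\kappa\,(k\operatorname{diam}\Theta+\|\gamma_n(t)\|)$, so $\mathbb E[\|v\|^2\mid\mathcal F_t]\le\sigma^2$ for a constant $\sigma$. With $b_t=(t+1)(1-\lambda_N\rho_t^2)\beta_t$ and $K=2\alpha_0^2\sigma^2$, we obtain

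$$\mathbb E[V(t+1)\mid\mathcal F_t]\le V(t)-\frac2{t+1}\big(\alpha_0\Phi(x)+b_tD(x)\big)+\frac K{(t+1)^2}.$$

Since $b_t\to b_*>b$ and $D\ge0$, inequality (9) gives (13) for all large $t$. ∎

*Proof of Theorem 4.1* Put $W(t)=V(t)+K/t$ for $t\ge t_0$. Since $\frac1{(t+1)^2}+\frac1{t+1}\le\frac1t$, Lemma 1 gives

$$\mathbb E[W(t+1)\mid\mathcal F_t]\le W(t)-\frac{2\mu V(t)}{t+1}.$$

Thus $W$ is a non-negative supermartingale, and $V(t)$ converges a.s. Taking expectations and summing gives $\mathbb E\sum_{t\ge t_0}V(t)/(t+1)\le\mathbb E W(t_0)/(2\mu)$. The series is therefore a.s. finite, which forces the limit of $V(t)$ to be zero. ∎

*Proof of Theorem 4.2* Let $A=\max\{t_0\,\mathbb E V(t_0),\ K/(2\mu-1)\}$. The bound $\mathbb E V(t)\le A/t$ holds at $t=t_0$. If it holds at some $t\ge t_0$, then (13) gives

$$\mathbb E V(t+1)\le\frac{(t+1-2\mu)A+K}{t(t+1)}\le\frac A{t+1}.$$

By induction, this proves the first rate. The second follows because $1/t\le(2\zeta_0/C_t)^{2/(1+\epsilon)}$ by (8). ∎

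Theorem 4.3 needs one deterministic lemma. Its proof has two cases: near agreement (3) applies up to a small error, and away from agreement the consensus potential dominates.

**Lemma 2** *Let Assumptions 1–4 hold, and let each $\nabla f_n$ be continuous on $\Theta$. For every $c\in(0,c_1/N)$ there is a finite $B>0$ such that*

$$\Phi(x)+BD(x)\ge c\|z\|^2\qquad\text{for all }x\in\Theta^N. \tag{14}$$

*Proof* Let $\omega(s)$ be the supremum of $\|\nabla f_n(a)-\nabla f_n(a')\|$ over all $n$ and all $a,a'\in\Theta$ with $\|a-a'\|\le s$. It is bounded and non-decreasing. By compactness, $\omega(s)\to0$ as $s\to0$.

We may assume $z\ne0$. Let $a\in\Theta$ be the average of the $x_n$, let $e$ have blocks $e_n=x_n-a$, and put $r=\|e\|/\|z\|$ and $\Delta=\sqrt N\operatorname{diam}\Theta$. Since the $e_n$ sum to zero,

$$N\|a-\theta\|^2=(1-r^2)\|z\|^2,\qquad D(x)\ge\lambda_2r^2\|z\|^2.$$

In particular, $0\le r\le1$. Also $\|e_n\|\le r\Delta$.

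Replace $x_n$ by $a$ in the three factors of $\varphi_n(x_n)$, one at a time. This gives

$$|\varphi_n(x_n)-\varphi_n(a)|\le\kappa k\Big(k\|e_n\|\|z_n\|+\omega(r\Delta)\|a-\theta\|\|z_n\|+k\|a-\theta\|\|e_n\|\Big).$$

Sum over $n$, and apply the Cauchy–Schwarz inequality and (3). The result is

$$\Phi(x)\ge\Big(\frac{c_1}N-\eta(r)\Big)\|z\|^2,\qquad\text{where}\quad \eta(r)=\frac{c_1r^2}N+2\kappa k^2r+\kappa k\,\omega(r\Delta).$$

The function $\eta$ is non-decreasing and tends to zero with $r$. Choose $r_0\in(0,1]$ with $\eta(r_0)\le c_1/N-c$, and set

$$B=\frac{\eta(1)}{\lambda_2r_0^2}.$$

If $r\le r_0$, then $\Phi(x)\ge c\|z\|^2$. If $r>r_0$, then $BD(x)\ge\eta(1)\|z\|^2\ge\eta(r)\|z\|^2$. In both cases (14) follows. ∎

*Proof of Theorem 4.3* By Theorems 4.1 and 4.2, it suffices to verify Assumption 5, with $\mu>1/2$ wherever (11) is claimed.

For (a), take $b=0$ and $\mu=\alpha_0c_1$.

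For (b) and (c), choose $c\in(0,c_1/N)$. If $\alpha_0c_1>N/2$, choose it so that $\alpha_0c>1/2$. Multiplying (14) by $\alpha_0$ gives (9) with $b=\alpha_0B$ and $\mu=\alpha_0c$. By (6), the requirement $b<b_*$ reads $\beta_0>\alpha_0B$ in (b), and it always holds in (c).

For (d), take any $c$ and $B$ from Lemma 2, and choose $s\in(0,\alpha_0]$ with $sB<b_*$. Since $\Phi\ge0$,

$$\alpha_0\Phi(x)+sBD(x)\ge s\big(\Phi(x)+BD(x)\big)\ge sc\|z\|^2.$$

This is (9) with $b=sB$ and $\mu=sc$. ∎

## Appendix B: Proofs for the counterexamples

*Proof of Proposition 5.1* For all $a,a'\in\Theta$,

$$(a-a')^2+\delta^2(a-a')\cos a\,(\sin a-\sin a')\ge(1-\delta^2)(a-a')^2\ge\tfrac34(a-a')^2.$$

This is Assumption 7 of [1], and hence also (3), with $c_1=3/4$. Take $\rho_0$ so small that

$$48\rho_0^2\le\alpha_0\delta^2,\qquad 72\rho_0^4(1+1/\epsilon)\le1/4. \tag{15}$$

Put $d_t=3-x_2(t)\ge0$ and $w_t=\psi_{1,t}\psi_{2,t}$. Then $\mathbb E w_t\le\rho_0^2/(t+1)$ and $\mathbb E w_t^2\le\rho_0^4/(t+1)^{1+\epsilon}$. Projection does not increase the distance to $3\in\Theta$, so

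$$d_{t+1}^2\le\big(d_t+w_t(x_2(t)-x_1(t))+\alpha_tv_2(t)\big)^2.$$

Here $|x_2(t)-x_1(t)|\le6$ and $|v_2(t)|\le2\delta$.

On the event $\{d_t\le1\}$ we have $2x_2(t)\in[4,6]$, where the sine is below $-1/4$. Thus

$$\mathbb E[v_2(t)\mid\mathcal F_t]=\tfrac12\delta^2\sin(2x_2(t))\le-\delta^2/8.$$

Expanding the square as in Lemma 1, we get on this event

$$\mathbb E[d_{t+1}^2\mid\mathcal F_t]\le d_t^2+\frac{2d_t}{t+1}\Big(6\rho_0^2-\frac{\alpha_0\delta^2}8\Big)+q_t\le d_t^2+q_t,$$

where $q_t=72\rho_0^4(t+1)^{-1-\epsilon}+8\delta^2\alpha_t^2$. By (15) and the choice of $\delta$, we have $\sum_tq_t\le1/4+\pi^2/48<1/2$.

Let $U_t=\min\{d_t^2,1\}$. The last display gives $\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t+q_t$ on $\{d_t\le1\}$. The same bound holds on the complement, where $U_t=1$. Since $U_0=0$, it follows that $\mathbb P(d_t\ge1)\le\mathbb E U_t\le1/2$ for every $t$. ∎

*Proof of Proposition 5.2* For all large $t$ we have $\alpha_t+N\rho_t^2\le1$. The argument of $P_\Theta$ in (7) is then a convex combination of the estimates $x_l(t)$ and the noise $\gamma_n(t)$. All of these lie in $[-1,1]$, so the projection has no effect.

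Averaging (7) over the agents cancels the consensus terms. Writing bars for averages, we get

$$\bar x(t+1)=(1-\alpha_t)\bar x(t)+\alpha_t\bar\gamma(t).$$

Hence $m_t=\mathbb E[\bar x(t)^2]$ satisfies $m_{t+1}=(1-\alpha_t)^2m_t+\alpha_t^2/N$. As $\alpha_0\le1/2$, we have $(1-\alpha_t)^2\ge t/(t+1)$, and so

$$(t+1)m_{t+1}\ge t\,m_t+\frac{\alpha_0^2}{N(t+1)}$$

for all large $t$. Therefore $t\,m_t\to\infty$. Finally, $\max_n\mathbb E[x_n(t)^2]\ge m_t$ by convexity. ∎
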